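# Sampling Followed by Merge-and-Reduce Is Worst-Case Optimal for Streaming Range Counting, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Manku, Rajagopalan and Lindsay [MRL99] compute quantiles of a stream of unknown length by feeding a non-uniform sample to a tree of buffer collapses. The same design serves any family of counting queries whose datasets have short synopses, but it pays the synopsis error again at every level of the tree. Better algorithms have since been found for quantiles and other specific problems. We show that in general this accumulation of error cannot be avoided.

Suppose that a family of ranges has VC dimension $d$, and that every dataset is within additive error $\eta$ of one of $2^h$ fixed weighted datasets. Fix $\eta,\epsilon\in(0,\frac12)$ with $\epsilon/\eta$ not an integer, and let $t=\lceil\epsilon/\eta\rceil$. Sampling and collapsing estimates all range frequencies of $N$ items to error $\epsilon$ in one pass with $O(h\,d^{1/t}+\log N)$ bits. For every large $d$ we prove that there is a family on which every randomized $p$-pass algorithm needs $\Omega(h\,d^{1/t}/(p\log^3d))$ bits, even when $N$ is known and the items are i.i.d.

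The lower bound is unconditional, and the hard families come from a probabilistic construction. It follows that streaming can need polynomially more memory than an offline synopsis, even when it is allowed any fixed multiple of the synopsis error.

## 1 Introduction

This article asks how much more memory it takes to summarize a dataset in a stream than to store a summary computed offline.

A *range space* is a finite set $X$ of items together with a family $\mathcal R$ of subsets of $X$, called ranges. We identify a dataset with its empirical distribution and write
$$\|\mu-\nu\|=\max_{R\in\mathcal R}|\mu(R)-\nu(R)|.$$
The *synopsis size* $H(\eta)$ is the least integer $h$ for which there are at most $2^h$ distributions on $X$ such that every distribution on $X$ is within $\eta$ of one of them. The $h$-bit name of such a nearby distribution is a *synopsis*.

A streaming algorithm has *error* $\epsilon$ if, with probability at least $2/3$, its final memory state gives the frequencies of all ranges simultaneously to within $\epsilon$. We write $N$ for the stream length and $d$ for an upper bound on the VC dimension of $\mathcal R$. Logarithms are binary.

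### 1.1 Database Applications

A range is a predicate, and its frequency is its selectivity. Threshold predicates give quantiles and equi-depth histograms. Boxes give multidimensional histograms, and conjunctions give itemset frequencies. In each case a designer first chooses a compact format for the statistics and then looks for a way to fill it during a scan. A general method for the second step would let any good format be used online.

### 1.2 Motivation for a General Bound

The standard general method is *merge-and-reduce*. It summarizes small pieces, merges the summaries, summarizes the result, and repeats. The sampler of [MRL99] makes the number of rounds independent of $N$.

Each round still adds to the error. One must therefore either use a more accurate synopsis than the application needs, or merge many synopses at once. Both remedies cost memory. We want to know whether this cost belongs to the method or to the problem.

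### 1.3 Challenges to Meet

A convincing lower bound should not limit the algorithm to comparisons, to storing input items, or to calling a compression routine. It should allow randomization. It should also concern ordinary counting queries, for which *every* dataset has a short synopsis.

We therefore charge only for the bits kept between consecutive items. Computation is free. In the lower bound, the algorithm also gets $N$, its position in the stream, and all its random bits for free.

### 1.4 Our Contributions

For fixed $\eta,\epsilon\in(0,\frac12)$ with $\epsilon/\eta$ not an integer, we determine the worst-case ratio of streaming memory at error $\epsilon$ to synopsis size at error $\eta$. Apart from an $O(\log N)$-bit counter, and up to a factor $O(\log^3d)$, it is
$$d^{\,1/\lceil\epsilon/\eta\rceil}.$$
Thus the ratio is about $d$ for $\epsilon<\eta$, about $\sqrt d$ for $\eta<\epsilon<2\eta$, about $d^{1/3}$ for $2\eta<\epsilon<3\eta$, and so on. The steps fall exactly where the collapse tree can afford another level.

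The upper bound (Theorem 1) is a direct adaptation of [MRL99]. Our contribution is the lower bound (Theorem 2). It bounds the product of memory and number of passes, so a polylogarithmic number of passes does not improve the exponent.

Theorem 3 states the gap in terms of the synopsis size alone. For every constant $\eta>0$, there are range spaces on which error $0.49$ needs polynomially more memory than $H(\eta)$. Error $0.5$ needs no memory at all. If only a polylogarithmic memory overhead is allowed, the error can grow by a factor of order $\log h/\log\log h$.

These are worst-case statements about random range spaces. They give no new lower bound for a particular family such as thresholds or boxes.

### 1.5 Related Work and Connections

Our proof includes a memory lower bound for detecting a planted secret. Such bounds were developed by Raz [Raz16] and by Garg, Raz and Tal [GRT18]. Distinguishing problems are treated in [GKR20, GHPS26], and learning with a constant number of passes in [LTWY23].

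A hard learning problem does not by itself answer our question. For parities on $\{0,1\}^n$, for example, the uniform distributions on subspaces already force offline synopses of $\Omega(n^2)$ bits.

We prove the detection bound that we need from scratch. It borrows the idea of fixing a few coordinates of a large set until the rest are spread out. This idea comes from presampling [Unr07] and from communication lifting [GLM+16, GPW17]. We apply it at every node of a tree over the stream.

## 2 Antecedents

### 2.1 General Single Pass Algorithms

Merge-and-reduce goes back to Bentley and Saxe [BS80] and Munro and Paterson [MP80]. It was developed for quantiles in [MRL98, MRL99], and for range spaces in [Mat95, BCEG07, ACH+13].

For quantiles, its overhead was later reduced or removed [GK01, KLL16, GSW24]. Karnin and Liberty [KL19] reduced it for classes of low discrepancy. Cohen-Addad, Wang, Woodruff and Zhou [CWWZ25] ask whether streaming has an inherent space cost for data summarization. For clustering and subspace embeddings they show that it essentially does not; see also [WWXZ26]. These improvements use more about the problem than the existence of short synopses.

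**Problem 1** *Given only that $H(\eta)\le h$ and that the VC dimension is at most $d$, how much memory suffices for error $\epsilon$ in a stream?*

### 2.2 Lower Bounds

Cormode and Veselý [CV20] proved that deterministic comparison-based quantile summaries lose a logarithmic factor against offline summaries. Tight bit bounds are known for approximate counters [NY22, AHNY22]. We know of no earlier polynomial gap between synopsis size and streaming memory for range counting that survives an arbitrary constant-factor relaxation of the error.

**Problem 2** *Is there a constant $C$ such that every range space has a streaming algorithm with error $C\eta$ and, for fixed $\eta$, memory $H(\eta)^{1+o(1)}+O(\log N)$?*

We answer Problem 1 up to logarithmic factors for fixed errors of non-integer ratio. The answer to Problem 2 is no.

### 2.3 Standard Tools

Besides the inequalities of Chernoff and Hoeffding, we use three facts.

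**Sampling** (see [DL01]). Let $X_1,\dots,X_s$ be independent items, not necessarily identically distributed. If a family has VC dimension at most $v$, where $v\ge1$, then
$$\mathbf E\max_R\Big|\sum_k\big(1[X_k\in R]-\Pr[X_k\in R]\big)\Big|=O(\sqrt{vs}).\qquad(1)$$
Hence every measure of mass at most one has a *$\gamma$-sample*. This is a list of $O(v/\gamma^2)$ entries, each an item or a blank, whose frequencies give the measure of every range to within $\gamma$.

**Unions.** By Sauer's lemma, a union of at most $2^v$ families, each of VC dimension at most $v$, has VC dimension $O(v)$.

**Averaging.** Let a measure $\mu$ have mass at most one and atoms at most $1/T$, and let $\varphi\ge0$. Then $\sum_u\mu(u)\varphi(u)$ is at most the average of the $T$ largest values of $\varphi$.

## 3 The Unknown N Algorithm

Let $0<\eta,\gamma<\frac12$ and let $t\ge1$ be an integer. Put $k=\lceil(C_0d/\gamma^2)^{1/t}\rceil$ for a large constant $C_0$, and put $s=k^t$. A buffer holds one synopsis.

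### 3.1 The Operations

Divide the stream into epochs $e=0,1,\dots$. Epoch $e$ consists of $s$ blocks of length $2^e$. As in [MRL99], one uniformly random item represents each block.

NEW stores the synopsis of the point mass at a representative, in a buffer of level $0$ and weight $2^e$. Since $\eta<\frac12$, rounding recovers the item's membership in every range. We therefore read a level $0$ buffer as the point mass at an equivalent item, with no error.

COLLAPSE is invoked when the current epoch has $k$ buffers at a common level below $t-1$. It replaces them by the synopsis of their average. The new buffer is one level higher and carries their total weight.

A finished epoch leaves $k$ buffers. We keep the current epoch and the previous $\lceil\log(4/\gamma)\rceil$ epochs. OUTPUT returns the weighted sum of the kept buffers, divided by $N$.

### 3.2 Space Complexity

A representative takes part in at most $t-1$ collapses, so the collapses contribute error at most $(t-1)\eta$. During epoch $0$ there is no other error.

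During epoch $e\ge1$ we have $N\ge s2^{e-1}$. The discarded epochs hold at most $\gamma N/4$ items, and the unfinished block holds at most $2N/s$. By (1), the expected sampling error is
$$\frac1N\sum_{e'\le e}2^{e'}O(\sqrt{ds})=O(\sqrt{d/s}).$$
For large $C_0$, Markov's inequality bounds this error by $\gamma/2$ with probability at least $2/3$. All levels and weights are determined by $N$. We have proved the following.

**Theorem 1** *Let $0<\eta,\gamma<\frac12$, and let $t,d,h$ be positive integers. Every range space with VC dimension at most $d$ and $H(\eta)\le h$ has a one-pass algorithm that does not know $N$, has error $(t-1)\eta+\gamma$, and uses*
$$O\big((t+\log\gamma^{-1})\,(d/\gamma^2)^{1/t}\,h+\log N\big)$$
*bits.*

## 4 A Hard Range Space

An item will carry a short seed and $r$ tables. A range will be given by a chain of $r$ keys. Level $j$ tests one entry of the $j$th table against a hash of the seed and the first $j$ keys. A selector decides which level determines membership. The levels form $t$ groups.

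There are two ways to record what a dataset does at a level: store enough items, or store the keys that pass the test often. We choose the sizes so that either way costs about $m^{2r+1}$ bits. An offline encoder can save a factor of about $m$ by giving up only one group for each seed and one level for each range. A streaming algorithm with the same saving will lose all the levels.

### 4.1 Parameters

Take positive integers $t,q$ and put $r=tq$. Take $\alpha\in(0,1/r]$, and take $\gamma$ such that $1/\gamma\ge10$ is an integer. Let $m$ be an integer and $\lambda$ a multiple of $8$ such that
$$\lambda\ge\max\{8/\gamma,\ 32r\log m\},\qquad m\ge A^2,\quad\text{where }A=3r\lambda/\gamma^2.\qquad(2)$$
One may think of $t,q,\alpha,\gamma$ as constants, with $m$ large and $\lambda,A=\Theta(\log m)$.

Level $j\in[r]$ belongs to *group* $g(j)=\lceil j/q\rceil$. Define
$$n_j=m^{g(j)},\qquad w_j=\lambda m^{j-g(j)},\qquad \ell_j=m^{2r+1-j},\qquad b_j=\ell_jw_j,$$
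$$T_g=Am^g\ \ (0\le g\le t),\qquad s_j=8\ell_j/\gamma,\qquad \zeta=2^{-\lambda/4}.$$
We will use the relations
$$w_j\ge\lambda,\quad \ell_j\ge mn_j,\quad n_jw_j=\lambda m^j,\quad n_jb_j=\lambda m^{2r+1},\quad \max\{T_t,\,2n_jb_j\}\le2^{\lambda/8}.$$

### 4.2 Items and Ranges

*Seeds* and *indices* are strings of $\lambda$ bits. Let $W_j=\{0,1\}^{w_j}$. A level $j$ *table* is a map from indices to $W_j\cup\{\top,\bot\}$. We use two kinds of table.

- For each seed $u$, draw $2^{b_j-w_j}$ independent uniform maps from indices to $W_j$. These *base tables* and their translates by constants of $W_j$ form a list $\mathcal G_{j,u}$ of $2^{b_j}$ tables. We treat different positions in the list as different tables. At every index, each value of $W_j$ is taken by exactly a $2^{-w_j}$ fraction of the list.
- A *stub* is a table that is constantly $\top$ or constantly $\bot$ outside some set of at most $m$ indices. There are at most $2^{3mw_j+1}\le2^{b_j}$ stubs.

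An **item** is a tuple $x=(u,a_1,\dots,a_r)$, where $u$ is a seed and each $a_j$ is either in $\mathcal G_{j,u}$ or a stub. The pair $(u,a_j)$ can be written in $2b_j$ bits.

A **query** is a tuple $\theta=((i_1,c_1),\dots,(i_r,c_r))$, where $i_j$ is an index and $c_j$ is a *key* of $2n_jw_j$ bits. Its *index vector* is $\mathbf i=(i_1,\dots,i_r)$. Its *prefix* $\theta_{\le j}$ consists of the first $j$ pairs, and has at most $4n_jw_j$ bits.

Draw the following values independently of each other and of the tables.

- $C_j(\theta_{\le j},u)$ is uniform in $W_j$, for each level, prefix and seed.
- The *selector* $\sigma(\mathbf i,u)$ equals each $j\in[r]$ with probability $\alpha$, and equals $0$ otherwise.

We say that $x$ *matches* $\theta_{\le j}$ if $a_j(i_j)=C_j(\theta_{\le j},u)$. The **range** $R_\theta$ is the disjoint union of the sets
$$R_{\theta,j}=\{x:\ \sigma(\mathbf i,u)=j\text{ and }x\text{ matches }\theta_{\le j}\},\qquad j\in[r],$$
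and
$$F_{\mathbf i}=\{x:\ j=\sigma(\mathbf i,u)\ne0\text{ and }a_j(i_j)=\top\}.$$

### 4.3 The Random Choices

We drop the subscript $j$ when the level is fixed. TV denotes total variation distance.

**Lemma 1** *The random choices can be fixed so that the following hold.*

*(a) For each $\mathbf i$, we have $\sigma(\mathbf i,u)\ne0$ for at least an $r\alpha-\gamma$ fraction of the seeds. Moreover, take any $A$ distinct index vectors, any $A$ distinct seeds, and sets $Y(u)\subseteq[r]$ of a common size $z$. Then $\sigma(\mathbf i,u)\in Y(u)$ for at most a $z\alpha+\gamma$ fraction of the $A^2$ pairs.*

*(b) At level $j$, take any $s_j$ distinct prefixes and any $T_{g(j)}$ items with distinct seeds. At most a $\gamma$ fraction of the pairs match.*

*(c) At level $j$, fix $\theta_{\le j-1}$, $i_j$, and $T\le n$ distinct seeds. For a uniform key $c_j$, the values of $C_j$ at these seeds equal any given tuple in $W^T$ with probability $(1\pm\zeta)2^{-wT}$.*

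*(d) At level $j$, take $T\le n$ distinct seeds $u_1,\dots,u_T$. Let $(a^1,\dots,a^T)$ be jointly distributed tables with $a^\tau\in\mathcal G_{j,u_\tau}$. Suppose that no $a^\tau$ has an atom larger than $2^{-b/2}$. Then, for a uniform index $i$,*
$$\mathbf E_i\ \mathrm{TV}\big((a^1(i),\dots,a^T(i)),\ \text{uniform on }W^T\big)\le2\zeta.$$

**Proof:** We bound the probability that each part fails.

(a) By Hoeffding's inequality, the first assertion fails with probability at most $2^{r\lambda}\exp(-2\gamma^22^\lambda)$. For the second there are at most $2^{(r\lambda+\lambda+r)A}\le2^{\gamma^2A^2}$ choices. Each fails with probability at most $\exp(-2\gamma^2A^2)$.

(b) Write $T=T_{g(j)}=An$ and condition on the tables. There are at most $2^{4nws}$ choices of prefixes, $2^{2bT}$ choices of the pairs $(u,a_j)$, and $2^{sT}$ choices of the set of matching pairs. Each of these three numbers is at most $2^{\gamma wsT/4}$.

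Distinct pairs involve distinct entries of $C_j$. So a given set of more than $\gamma sT$ pairs all match with probability at most $2^{-\gamma wsT}$. The failure probability is at most $2^{-\gamma wsT/4}$.

(c) The number of keys giving the tuple is binomial with mean at least $2^{nw}$. By Chernoff's inequality, each choice fails with probability at most $2\exp(-\zeta^22^{nw}/3)$. There are at most $2^{7nw}$ choices.

(d) A *test* assigns a set $\Phi_i\subseteq W^T$ to every index $i$. Call a tuple of tables *bad* for the test if
$$\mathbf E_i\Big[1[(a^1(i),\dots,a^T(i))\in\Phi_i]-|\Phi_i|2^{-wT}\Big]>\zeta.$$
For a fixed test and fixed positions in the lists, this has probability at most $\exp(-2\zeta^22^\lambda)$.

Call two tuples *disjoint* if in every coordinate they come from different base tables. Pairwise disjoint tuples are independent. Put $K=2^{nw}/\zeta^2$ and $M=\zeta^22^\lambda K$. There are at most $2^M$ tests. There are at most $2^{2bnK}\le2^M$ choices of $T$, the seeds and $K$ tuples. So, except with probability $(2/e)^{2M}$, no test has $K$ pairwise disjoint bad tuples.

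Assume this. Given a test, take a maximal disjoint family of bad tuples. Every bad tuple shares a base table with some member of the family. Hence in some coordinate it takes one of at most $K2^w$ specified values. A random tuple as in (d) is therefore bad with probability at most $nK2^w2^{-b/2}\le\zeta$, since $b\ge mnw$. Now choose each $\Phi_i$ to attain the total variation distance at index $i$. The average distance is at most $\zeta+\zeta$.

Under (2), these failure probabilities, summed over all levels, total less than one. □

We fix such choices from now on.

### 4.4 The VC Dimension

**Lemma 2** *The family $\{R_{\theta,j}\}_\theta$ has VC dimension $O(T_{g(j)})$. Its restriction to items whose seeds lie in a set of size at most $T$, where $T\ge A$, has VC dimension $O(T)$. The family $\{R_\theta\}_\theta$ has VC dimension $O(rAm^t)$.*

**Proof:** First fix $\mathbf i$, and consider a set shattered by the sets $R_{\theta,j}$ with this index vector. Two of its items with the same seed would lie together in some $R_{\theta,j}$. They would then have the same value $a_j(i_j)$ and could never be separated. So the seeds are distinct, and under the restriction the set has at most $T$ items.

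Suppose the set had $T_{g(j)}+\lceil\log s_j\rceil$ items. Then at least $s_j$ distinct prefixes would match all of the first $T_{g(j)}$ items, contrary to Lemma 1(b). Since $\lceil\log s_j\rceil\le\lambda$, the set has at most $2T_{g(j)}$ items.

A set shattered by the ranges $R_\theta$ with index vector $\mathbf i$ avoids $F_{\mathbf i}$ and the items with selector $0$. The selector splits it into $r$ sets, and the $j$th is shattered by the sets $R_{\theta,j}$. So it has at most $2rT_t$ items.

There are $2^{r\lambda}\le2^A$ index vectors. The fact on unions now gives all three claims. □

## 5 The Offline Synopsis

Let $\nu$ be any distribution on items, and write $\nu(u)$ for the mass of seed $u$. Put $u$ in

- zone $0$ if $\nu(u)>1/T_0$;
- zone $g\in[t]$ if $1/T_g<\nu(u)\le1/T_{g-1}$;
- zone $t+1$ if $\nu(u)\le1/T_t$.

At level $j$, a seed is *heavy*, *middle* or *light* according as its zone is below, equal to or above $g(j)$. Each seed is middle for at most one group.

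### 5.1 Removing the Middle Tables

Call $\mathbf i$ *exceptional* if either of the following holds.

- The seeds for which $\sigma(\mathbf i,u)\neq0$ and $u$ is middle at level $\sigma(\mathbf i,u)$ have mass more than $q\alpha+\gamma$.
- For some $j\in[r]$, the seeds outside zone $0$ with $\sigma(\mathbf i,u)=j$ have mass more than $\alpha+\gamma$.

These are $r+1$ conditions. Each involves only seeds of mass at most $1/A$, and each has the form "$\sigma(\mathbf i,u)\in Y(u)$ on mass more than $z\alpha+\gamma$".

Suppose $A$ vectors met the same condition. Let $\varphi(u)$ be the fraction of them with $\sigma(\mathbf i,u)\in Y(u)$. Averaging would give $A$ seeds that violate Lemma 1(a). So there are at most $(r+1)A\le m$ exceptional vectors. Let $I_j$ be the set of their $j$th coordinates.

Define the *cleaned* distribution $\nu'$ as follows. Draw an item from $\nu$. At every level $j$ where its seed is middle, replace $a_j$ by a stub. The stub agrees with $a_j$ on $I_j$. Elsewhere it is all $\top$ or all $\bot$, according to a fair coin.

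**Lemma 3** $\|\nu-\nu'\|\le(q\alpha+\gamma)/2$.

**Proof:** If $\mathbf i$ is exceptional, then $i_j\in I_j$ for all $j$, so no membership in $R_\theta$ changes. Otherwise, membership can change only when the seed is middle at the selected level. Such seeds have mass at most $q\alpha+\gamma$. For each such item, the probability of membership changes by at most $\frac12$. □

### 5.2 Describing a Cleaned Distribution

Cleaning preserves the masses of seeds. Call a prefix $\theta_{\le j}$ *popular* if the items that match it and have a light seed at level $j$ have $\nu'$-mass more than $\gamma$.

There are fewer than $s_j$ popular prefixes at level $j$. To see this, suppose there were $s_j$ of them. Let $\varphi(u)$ be the largest fraction of them matched by a single item with seed $u$. Light seeds have mass at most $1/T_{g(j)}$, so averaging contradicts Lemma 1(b).

Call a prefix *kept* if it is a proper prefix of a popular prefix. At level $j<r$ there are at most $\sum_{j'>j}s_{j'}\le2s_{j+1}$ kept prefixes, and at level $r$ there are none. Among the popular prefixes of any one query, all but the longest are kept.

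**Lemma 4** $H\big((q/2+1)\alpha+7r\gamma\big)=O(A^2m^{2r})$, *with an absolute implied constant.*

**Proof:** The description of $\nu'$ has four parts. The sample sizes follow from Lemma 2 and Section 2.3.

1. Store a $\gamma$-sample for the $2^{r\lambda}$ sets $F_{\mathbf i}$. It has $O(A)$ items of $O(r\lambda m^{2r})$ bits each.

2. For each $j$ and each $i\in I_j$, store $i$ and a $\gamma$-sample for the sets $R_{\theta,j}$ with $i_j=i$. Only $u$ and $a_j(i)$ are needed from each sampled item. One such sample costs $O(T_{g(j)}w_j/\gamma^2)=O(A\lambda m^j/\gamma^2)$ bits.

3. For each $j$, store a $\gamma$-sample of the heavy part of $\nu'$ for the sets $R_{\theta,j}$. There are at most $T_{g(j)-1}$ heavy seeds, and only $(u,a_j)$ is needed. This costs $O(T_{g(j)-1}b_j/\gamma^2)=O(A\lambda m^{2r}/\gamma^2)$ bits per level.

4. Store each kept prefix $\theta_{\le j}$. The light items that match it induce a measure on seeds. Store a $\gamma$-sample of this measure for the $2^{r\lambda}$ sets $\{u:\sigma(\mathbf i,u)=j\}$. The sample has $O(A)$ seeds. This costs $O(s_{j+1}A\lambda m^j)=O(A\lambda m^{2r}/\gamma)$ bits per level.

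Parts 1, 3 and 4 total $O(A^2m^{2r})$ bits. Since $|I_j|\le A^2$, part 2 totals $O(A^4m^r)$ bits, which is $O(A^2m^{2r})$ by (2).

We estimate $\nu'(R_\theta)$ from the description by adding estimates for $F_{\mathbf i}$ and for each $R_{\theta,j}$. Part 1 gives $\nu'(F_{\mathbf i})$ to within $\gamma$. If $i_j\in I_j$, part 2 gives $\nu'(R_{\theta,j})$ to within $\gamma$.

Now suppose $i_j\notin I_j$. Then $\mathbf i$ is not exceptional. We split $R_{\theta,j}$ by the type of seed.

- Part 3 gives the heavy contribution to within $\gamma$.
- The middle contribution is zero, because these items have $a_j(i_j)\in\{\top,\bot\}$.
- If $\theta_{\le j}$ is kept, part 4 gives the light contribution to within $\gamma$. Otherwise we estimate it by zero. This loses at most $\gamma$, unless $\theta_{\le j}$ is the longest popular prefix of $\theta$. In that case it loses at most $\alpha+\gamma$, because $\mathbf i$ is not exceptional.

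The last case occurs at no more than one level. So $\nu'(R_\theta)$ minus its estimate lies in the interval $[-(2r+1)\gamma,\ \alpha+(2r+1)\gamma]$. Two cleaned distributions with the same description are therefore within $\alpha+(4r+2)\gamma$ of each other.

Choose one cleaned distribution for each description that occurs. By Lemma 3, every $\nu$ is within $(q/2+1)\alpha+7r\gamma$ of a chosen distribution. □

## 6 Analysis of Streaming Algorithms

We first show that an algorithm with little memory cannot notice that all items match at one level. We then combine the levels.

### 6.1 A Single Level

Fix a level $j$, a prefix $\theta_{\le j-1}$, and distinct seeds $u_1,\dots,u_N$, where $N\le2^{\lambda/8}$. In this subsection the input is a sequence of tables $a=(a^1,\dots,a^N)$ with $a^\tau\in\mathcal G_{j,u_\tau}$.

Under the *null* law the tables are independent and uniform. Under the *planted* law we first draw a uniform index $i$ and key $c$, and put
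$$z_\tau=C_j\big((\theta_{\le j-1},(i,c)),u_\tau\big).$$
The tables are then independent and uniform subject to $a^\tau(i)=z_\tau$.

For $J\subseteq[N]$ define
$$\rho_J=\prod_{\tau\in J}2^w\,1[a^\tau(i)=z_\tau].$$
Given $(i,c)$, the planted law has density $\rho_{[N]}$ with respect to the null law.

**Lemma 5** *Consider a deterministic $p$-pass algorithm with $S$ bits of memory, whose transitions may depend on the pass and the position. If $pS\le m^{2r+1}/6$, then the laws of its final state on null and planted inputs are within total variation distance $11N\zeta$.*

**Proof:** We will bound the planted probability of an outcome from below, replacing $\rho_{[N]}$ by a product over a few positions. Lemma 1(c) makes such a product average to nearly one.

Take a balanced binary tree of intervals over $[N]$, of depth $L=\lceil\log N\rceil$. Put $D=\lceil2n/\lambda\rceil$. Then
$$D\ge2,\qquad (L+2)D\le n,\qquad pS\le bD/12.$$

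*Traces.* The *trace* of an interval $B$ lists the states in which the algorithm enters and leaves $B$ in each pass. There are at most $2^{2pS}$ traces. For a trace $y$, let $E_{B,y}$ be the set of contents $a^B$ that take each listed entry state to the corresponding exit state. These sets have two properties.

- (T1) If $B$ has children $B_0,B_1$, then $E_{B,y}$ is a disjoint union of products $E_{B_0,y_0}\times E_{B_1,y_1}$. The union runs over the $p$ states at the boundary between the children.
- (T2) Suppose an input gives $B$ the trace $y$. Replacing $a^B$ by another member of $E_{B,y}$ changes neither that trace nor the trace of any interval disjoint from $B$. This follows by induction on the passes.

*Cells.* Working upward from the leaves, we partition every $E_{B,y}$ into *cells*. Each cell $Z$ gets a set $J(Z)\subseteq B$ of fewer than $D$ positions, on which all members of $Z$ agree. The partition does not depend on $(i,c)$.

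At a leaf, the cells are singletons and $J(Z)=B$.

At an internal node, each member of $E_{B,y}$ determines two child cells $Z_0,Z_1$ by (T1). First partition $E_{B,y}$ according to the set $J'=J(Z_0)\cup J(Z_1)$, and give every part $J=\emptyset$. Then repeat the following step.

> Suppose a part has $|J|<D$, and at some position $\tau\in J'\setminus J$ one table occurs in more than a $2^{-b/2}$ fraction of its members. Split these members off as a new part, with set $J\cup\{\tau\}$. The remaining members, if any, keep $J$.

The parts left at the end are the cells. A cell that reached $|J|=D$ is called *void*, and we reset its $J$ to $\emptyset$. For a uniform member of any other cell, the tables at the positions $J'\setminus J$ satisfy the hypothesis of Lemma 1(d).

*Void cells are rare.* A part has at most $2^{bN}$ members, and each split removes more than a $2^{-b/2}$ fraction of those that remain. So at most $bN2^{b/2}$ parts are split directly from any one part. There are at most $(N+1)^{2D}$ choices of $J'$.

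A void cell prescribes the tables at $D$ positions, so its null probability is at most $2^{-bD}$. Summing over traces, the null probability that the cell at a given node is void is at most
$$2^{2pS}(N+1)^{2D}\big(bN2^{b/2}\big)^D2^{-bD}\le2^{2pS-bD/3}\le2^{-bD/6}\le\zeta.\qquad(3)$$

*Losses.* For each cell we define a loss $\Lambda_Z\in[0,1]$, which depends on $(i,c)$. It is $0$ at leaves and $1$ for void cells. For any other cell put
$$\Lambda_Z=\min\Big\{1,\ \big|1-\mathbf E_Z\,\rho_{J'\setminus J}\big|+\mathbf E_Z\big[(\Lambda_{Z_0}+\Lambda_{Z_1})\rho_{J'\setminus J}\big]\Big\}.\qquad(4)$$
Here $\mathbf E_Z$ averages over the members of $Z$, and $Z_0,Z_1$ are the child cells of the member.

We claim that for all $B,y,i,c$,
$$\sum_{a^B\in E_{B,y}}\rho_B\ \ge\ \sum_{a^B\in E_{B,y}}(1-\Lambda_Z)\,\rho_{J(Z)},\qquad(5)$$
where $Z$ is the cell of $a^B$.

At a leaf this is an equality. At an internal node, (T1) and induction bound the left side from below by
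$$\sum_{a^B\in E_{B,y}}(1-\Lambda_{Z_0})(1-\Lambda_{Z_1})\rho_{J'}.$$
All terms are nonnegative, which takes care of void cells. On any other cell $\rho_J$ is constant. The cell therefore contributes at least
$$|Z|\,\rho_J\,\max\big\{0,\ \mathbf E_Z[(1-\Lambda_{Z_0}-\Lambda_{Z_1})\rho_{J'\setminus J}]\big\}\ \ge\ |Z|\,\rho_J\,(1-\Lambda_Z).$$
This proves (5).

*The total loss.* A full input determines a trace and a cell at every node $B$. Write $J_B$ and $\Lambda_B$ for the set and the loss of that cell. Let $O_B$ be the union of the sets $J_{B'}$ over the siblings $B'$ of $B$ and of its ancestors. Then $O_B$ is disjoint from $B$ and has at most $LD$ positions. Define
$$\delta_B=\mathbf E\big[\Lambda_B\,\rho_{J_B}\,\rho_{O_B}\big],$$
where the input is null and $(i,c)$ is uniform and independent of it. At leaves $\delta_B=0$.

Let $B$ be internal. Condition on the input outside $B$, on the trace of $B$, and on its cell $Z$. By (T2), the content $a^B$ is then uniform on $Z$, and $O_B$ is fixed. So we may substitute (4) and absorb its last average into the outer expectation. This gives
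$$\delta_B\le\mathbf E\big[1_{\rm void}\,\rho_{O_B}\big]+\mathbf E\Big[1_{\rm not\ void}\,\big|1-\mathbf E_Z\rho_{J'\setminus J}\big|\,\rho_J\,\rho_{O_B}\Big]+\mathbf E\big[(\Lambda_{B_0}+\Lambda_{B_1})\rho_{J'}\rho_{O_B}\big].$$
The last term is exactly $\delta_{B_0}+\delta_{B_1}$.

For the first two terms, fix the input and $i$. The integrands are nonnegative. They depend on $c$ only through the values $z_\tau$ with $\tau\in J'\cup O_B$, and there are at most $(L+2)D\le n$ of these. By Lemma 1(c), we may replace these values by independent uniform ones at the cost of a factor $2$.

After this replacement, $\rho_J$ and $\rho_{O_B}$ have mean one. They are independent of each other and of $\mathbf E_Z\rho_{J'\setminus J}$. The latter is the density, relative to uniform, of the tuple $(a^\tau(i))_{\tau\in J'\setminus J}$ for a uniform member of $Z$. So the mean of $|1-\mathbf E_Z\rho_{J'\setminus J}|$ is twice the total variation distance of that tuple from uniform.

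Now average over $i$. By Lemma 1(d) the second term is at most $8\zeta$, and by (3) the first is at most $2\zeta$. Hence
$$\delta_B\le10\zeta+\delta_{B_0}+\delta_{B_1},\qquad\text{and so}\qquad\delta_{[N]}\le10N\zeta.$$

*Conclusion.* Let $V$ be the event that the final state lies in a given set. By (T2), $V$ is a disjoint union of sets $E_{[N],y}$. Using (5) and then Lemma 1(c),
$$\Pr_{\rm planted}[V]=\mathbf E[1_V\,\rho_{[N]}]\ \ge\ \mathbf E[1_V\,\rho_{J_{[N]}}]-\delta_{[N]}\ \ge\ (1-\zeta)\Pr_{\rm null}[V]-10N\zeta.$$
This holds for every set of final states, which proves the lemma. □

### 6.2 All Levels

**Lemma 6** *Let $T_t\le N\le2^{\lambda/8}$ and $\epsilon\le r\alpha/2-2r\gamma$. Every randomized $p$-pass algorithm with $S$ bits and error $\epsilon$ on streams of length $N$ has $pS>m^{2r+1}/6$. This holds even if it must succeed only on i.i.d. streams.*

**Proof:** Draw a uniform query $\theta$. For $0\le j\le r$, let $\mathcal D_j$ be the following law on streams. Given $\theta$, the items are independent. Each has a uniform seed $u$ and independent uniform tables from the lists $\mathcal G_{1,u},\dots,\mathcal G_{r,u}$, conditioned to match $\theta_{\le1},\dots,\theta_{\le j}$. No stub occurs in these streams.

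Under $\mathcal D_0$, a fixed level $j$ prefix is matched by more than $\gamma N$ items with probability at most $2^N2^{-\gamma w_jN}$. There are at most $2^{4n_jw_j}$ prefixes, and $N\ge An_j$. So the probability that this happens for some level $j$ prefix is at most $2^{-\gamma w_jN/2}$. With probability at least $0.99$, every range therefore has frequency at most $r\gamma$.

Under $\mathcal D_r$, an item lies in $R_\theta$ whenever $\sigma(\mathbf i,u)\ne0$. By Lemma 1(a) and Hoeffding's inequality, $R_\theta$ has frequency at least $r\alpha-2\gamma$ with probability at least $0.99$.

Accept if the algorithm estimates some frequency above $r\gamma+\epsilon$. Since $r\alpha-2\gamma-\epsilon>r\gamma+\epsilon$, the acceptance probabilities under $\mathcal D_0$ and $\mathcal D_r$ differ by more than $0.3$.

Suppose now that $pS\le m^{2r+1}/6$. To compare $\mathcal D_{j-1}$ with $\mathcal D_j$, fix the algorithm's random bits, the prefix $\theta_{\le j-1}$, all seeds, and all tables at levels other than $j$. These have the same law in both experiments and are independent of $(i_j,c_j)$.

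The seeds are distinct except with probability $N^22^{-\lambda}$. When they are distinct, we are in the setting of Lemma 5. Summing over $j$, the acceptance probabilities differ by at most
$$r\big(11N\zeta+N^22^{-\lambda}\big)\le12r\,2^{-\lambda/8}<0.01.$$
This is a contradiction. □

## 7 Putting It All Together

**Theorem 2** *Fix $\eta,\epsilon\in(0,\frac12)$ and let $t=\lfloor\epsilon/\eta\rfloor+1$. For every sufficiently large $d$, there are a range space of VC dimension at most $d$ and a number $h=d^{\Theta(1)}$ with $H(\eta)\le h$ such that the following holds. Every randomized $p$-pass algorithm with error $\epsilon$ and $S$ bits of memory satisfies*
$$pS=\Omega\!\left(\frac{h\,d^{1/t}}{\log^3d}\right).$$
*This holds already for i.i.d. streams of known length $N=d$. The implied constants depend only on $\eta$ and $\epsilon$.*

**Proof:** Since $\epsilon<t\eta$ and $\epsilon<\frac12$, we can choose $\beta$ with $2\epsilon<\beta<\min\{2t\eta,1\}$. Choose $q$ so large that
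$$\frac{\beta}{2t}+\frac{\beta}{tq}<\eta,$$
and put $r=tq$ and $\alpha=\beta/r$. Then choose $\gamma$ so small that
$$(q/2+1)\alpha+7r\gamma\le\eta\qquad\text{and}\qquad\epsilon\le r\alpha/2-2r\gamma.$$

Put $\lambda=32r\lceil\log d\rceil$, so that $A=\Theta(\log d)$. Let $m=\lfloor(d/(C_1rA))^{1/t}\rfloor$, where $C_1\ge1$ is the constant in the last claim of Lemma 2. For large $d$, condition (2) holds, the VC dimension is at most $d$, and $T_t\le d\le2^{\lambda/8}$.

Lemma 4 gives $H(\eta)\le h$ for some $h=\Theta(A^2m^{2r})$. Lemma 6 gives
$$pS>m^{2r+1}/6=\Omega(hm/A^2).$$
Finally, $m=\Omega(d^{1/t}/\log d)$. □

If $\epsilon/\eta$ is not an integer, then $t=\lceil\epsilon/\eta\rceil$, and $\epsilon-(t-1)\eta$ is a positive constant. Taking this constant as $\gamma$ in Theorem 1 gives $O(h\,d^{1/t}+\log N)$ bits in one pass. This matches Theorem 2 up to the factor $\log^3d$.

We next express the gap in terms of $h$ alone.

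**Theorem 3** *(a) For every fixed integer $r\ge5$, there are range spaces with $H(2/r)\le h$, for arbitrarily large $h$, on which error $0.49$ requires*
$$pS=\Omega\big(h^{1+1/(2r)}/\log^3h\big).$$

*(b) For every fixed integer $\kappa\ge1$, there are range spaces with $H(\eta)\le h$ and $\eta=O(\log\log h/\log h)$, for arbitrarily large $h$, on which error $0.49$ requires $pS\ge h\log^\kappa h$.*

**Proof:** Take $q=1$, $t=r$, $\alpha=1/r$ and $\gamma=1/(200r^2)$. Lemma 4 gives $H(2/r)\le h$ for some $h=\Theta(A^2m^{2r})$. Since $r\alpha/2-2r\gamma\ge0.49$, Lemma 6 with $N=T_t$ gives $pS=\Omega(hm/A^2)$. The constants here are absolute.

For (a), fix $r$, put $\lambda=32r\lceil\log m\rceil$, and let $m$ grow. Then $A=O(\log h)$ and $m=\Omega(h^{1/(2r)}/A)$.

For (b), let $r$ grow, with $m=r^{2\kappa+15}$ and $\lambda=1600r^2$. Then $A=O(r^7)$, and (2) holds for large $r$. Also $\log h=\Theta(r\log r)$, so $2/r=O(\log\log h/\log h)$. Finally $m/A^2=\Omega(r^{2\kappa+1})$, which outgrows $\log^\kappa h$. □

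Part (a) answers Problem 2, since $r$ can be any large constant and the hard streams have length polynomial in $h$.

Both parts have the right order. For $\eta\le\frac18$, a standard packing of subsets of a shattered set shows that the VC dimension is $O(H(\eta))$. For large $r$, Theorem 1 therefore turns synopses of error $2/r$ into a one-pass algorithm of error $0.49$ with $h^{1+O(1/r)}+O(\log N)$ bits. With $t=\lceil\log h/\log\log h\rceil$ and constant $\gamma$, it gives error $O(\eta\log h/\log\log h)+\gamma$ with $O(h\log^2h+\log N)$ bits.

## 8 Conclusions

A short synopsis for every dataset does not guarantee a streaming algorithm of similar size and accuracy. In the worst case, the error of the best algorithm grows by one synopsis error for each collapse level that the memory budget forces, up to polylogarithmic changes in that budget. The sampler and tree of [MRL99] attain this bound in one pass without knowing $N$. Knowledge of $N$, i.i.d. input, and polylogarithmically many passes do not improve the exponent. Any polynomial improvement must use further structure of the queries.

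Three questions remain. We have not determined the exponent when $\epsilon/\eta$ is exactly an integer. A factor of $\log^3d$ separates our two bounds. Finally, our range spaces are random, and we do not know an explicit geometric family with a polynomial gap.
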